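# Gibbs samplers have dimension-free mixing times exactly on the efficiently estimable functionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** In hierarchical models with a regular finite-dimensional hyperparameter, Gibbs samplers are known to converge in a number of iterations that does not grow with the number of groups. In nonparametric models, such as Dirichlet process mixtures, this fails. We determine which part of the statement survives. Suppose that the data are generated from the model and that the complete-data posterior is asymptotically normal. Then the warm-start total variation mixing time of a functional is bounded if and only if the functional can be efficiently estimated from the observed data. The likelihood is arbitrary. In identifiable models we also obtain the exact limit of the distance to stationarity at every iteration. The bounds transfer to marginal samplers. For Dirichlet process mixtures we also treat a fixed data-generating distribution, and in the Gaussian case we replace the warm start by the nonparametric maximum likelihood estimator.

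## 1 Introduction

A Gibbs sampler is usually run in order to learn about a few summaries of a posterior distribution. Convergence theory instead studies the law of the whole state. For mixture and nonparametric models the two questions can have very different answers: the chain may move slowly through its state space, while some summaries appear to be sampled well [8]. In this paper we characterize the summaries that can be sampled in a bounded number of iterations as the dataset grows.

### 1.1 Hierarchical models

Our main example is the two-level model

$$Y_j\mid\theta_j\sim f(\cdot\mid\theta_j),\qquad \theta_j\mid G\overset{\rm iid}{\sim}G,\qquad G\sim p_0,\qquad j=1,\dots,J.\tag{1}$$

The Gibbs sampler alternates between $(\theta_1,\dots,\theta_J)$ and $G$. Ascolani and Zanella [1] proved that its mixing times stay bounded as $J\to\infty$ when $G$ ranges over an exponential family and the likelihood satisfies some regularity conditions. They reduce the chain to a finite-dimensional sufficient statistic and apply the Bernstein–von Mises theorem. Among the problems they leave open are priors without sufficient statistics and infinite mixtures [1, Section 7].

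For nonparametric $p_0$ neither step is available, and the conclusion itself is false. For instance, let $f$ be binomial with $m$ trials and let $p_0$ be a Dirichlet process. We will see that the mixing time of the $(m+1)$-th moment of $G$ diverges, while the first $m$ moments mix in $O_P(1)$ iterations. With a Gaussian likelihood, the distribution function of $Y_j$ at a point mixes in $O_P(1)$ iterations, and that of $\theta_j$ does not.

These are instances of our main result, Theorem 3.1:

> A functional has dimension-free mixing times if and only if some estimator attains its semiparametric efficiency bound.

The estimator can be arbitrary, and the sampler makes no use of it. The question about the Markov chain thus becomes a classical question about estimation.

### 1.2 Related literature

Dimension-free convergence for specific hierarchical models was obtained by drift and minorization or by coupling arguments [10, 26]. The results of [1] were extended to Metropolis-within-Gibbs schemes in [2], and sharp mixing times for finite-dimensional mean-field models, including multinomial mixtures, are given in [11].

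For a finite-dimensional parameter, the approximation of data augmentation by a Gaussian autoregression governed by the fraction of missing information is classical [13, 22]; see [16] for stochastic EM. It was made rigorous by Kamatani [12], who also lets the data be generated from the model. Proposition 3.2 below is an infinite-dimensional counterpart. An essential difference is that [1, 12] use a Gaussian limit for the observed-data posterior as an input. We make no assumption on that posterior, which is what allows us to prove a converse.

Mixing times of a given function were studied in [19], and Gibbs samplers were viewed as alternating projections in [5]. Information operators and efficiency bounds come from semiparametric statistics [23, 25]. For semiparametric Bernstein–von Mises theorems see [3, 21], and [7] for mixtures. Some statements of that type arise in our proofs, but our contribution concerns mixing times. We are not aware of an earlier dimension-free mixing result with a nonparametric mixing distribution, or of an earlier characterization of this kind.

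### 1.3 Outline of the argument and of the paper

The key step is to show that, after $t$ iterations, a functional is conditionally Gaussian given the initial state. Its conditional variance increases with $t$ to the efficiency bound. The sampler therefore regenerates exactly the efficient part of the posterior uncertainty, and any remaining uncertainty stays frozen. It mixes precisely when nothing remains.

Section 2 turns this observation into a general criterion and transfers it to other samplers. Section 3 establishes the Gaussian approximation and states the main result. Section 4 gives examples. Section 5 treats a fixed data-generating distribution and a feasible start, and Section 6 discusses limitations. Proofs are in the Appendix.

## 2 Mixing times of a functional

### 2.1 Setup and notation

All spaces are standard Borel, and we write $Qb=\int b\,dQ$. Consider a model with $\psi\sim p_0$ and complete data $X_j\mid\psi\overset{\rm iid}\sim Q_\psi$. We observe $Y_j$, a fixed measurable function of $X_j$, whose law is denoted by $g_\psi$. In (1) we have $\psi=G$ and $X_j=(\theta_j,Y_j)$. Let $X=X_{1:J}$, $Y=Y_{1:J}$ and $\pi_J=\mathcal L(d\psi\mid Y)$. The Gibbs sampler is

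$$X_j^{(t)}\sim Q_{\psi^{(t-1)}}(\cdot\mid Y_j)\ \text{ independently},\qquad \psi^{(t)}\sim\mathcal L(d\psi\mid X=X^{(t)}),\tag{2}$$

and $P_J$ is the transition kernel of $(\psi^{(t)})$.

Let $\mathcal N(\pi,M)$ be the set of $M$-warm starts, that is, probability measures $\mu\le M\pi$. For a real functional $\Phi(\psi)$ define

$$d_J(t,M)=\sup_{\mu\in\mathcal N(\pi_J,M)}\big\|(\mu P_J^t-\pi_J)\circ\Phi^{-1}\big\|_{TV},\qquad t^{(J)}_{mix}(\epsilon,M)=\inf\{t\ge1:d_J(t,M)<\epsilon\}.\tag{3}$$

The distance $d_J(t,M)$ is non-increasing in $t$, because $P_J$ preserves warm starts, and it is at most $1-1/M$. It is a lower bound for the corresponding distance of the whole chain. We say that $\Phi$ has *dimension-free mixing* if $t^{(J)}_{mix}(\epsilon,M)=O_P(1)$ as $J\to\infty$, for all $\epsilon\in(0,1)$ and $M\ge1$.

Unless otherwise stated, probabilities refer to drawing $Y$ from the data-generating law and then running (2) from $\psi^{(0)}\sim\pi_J$. A sequence of random variables is *asymptotically a function of* $Y$ if it differs from some sequence of functions of $Y$ by $o_P(1)$.

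### 2.2 A criterion for dimension-free mixing

We will verify the following condition under two different data-generating laws.

**(G)** There are random variables $0<v_1\le v_2\le\dots$, which are functions of $\psi^{(0)}$ and whose joint law does not depend on $J$, and functions $U_{J,t}$ of $(\psi^{(0)},Y)$, with the following property. For every $t$, $U_{J,t}=\sqrt J\Phi(\psi^{(0)})+O_P(1)$ and

$$\big\|\mathcal L\big(\sqrt J\Phi(\psi^{(t)})\mid\psi^{(0)},Y\big)-N(U_{J,t},v_t)\big\|_{TV}\to0\quad\text{in probability.}\tag{4}$$

Let $\sigma^2=\lim_tv_t\in(0,\infty]$. For $r\in[0,1)$, let $O_r(x,\cdot)=N(rx,1-r^2)$ and

$$\Delta_M(r)=\sup_{\mu\in\mathcal N(N(0,1),M)}\|\mu O_r-N(0,1)\|_{TV}.$$

Since $O_r$ contracts centred functions in $L^2$ by the factor $r$, we have $\Delta_M(r)\le r\sqrt{M-1}/2$.

**Theorem 2.1.** *Under (G) the following are equivalent.*

*(i) $\Phi$ has dimension-free mixing.*

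*(ii) $\sigma<\infty$ almost surely, and there are statistics $c_J(Y)$ and $s_J(Y)$ such that $s_J-\sigma\to0$ in probability and $\sqrt J\{c_J-\Phi(\psi^{(0)})\}/s_J$ converges in law to $N(0,1)$.*

*(iii) $\sigma<\infty$ almost surely, and there are statistics $c_J(Y)$ such that $\|\mathcal L(\sqrt J\{\Phi(\psi)-c_J\}\mid Y)-N(0,\sigma^2)\|_{TV}\to0$ in probability.*

*If these hold and $v_t$ is asymptotically a function of $Y$, then*

$$d_J(t,M)-\Delta_M(r_t)\to0\quad\text{in probability},\qquad r_t^2=1-v_t/\sigma^2.\tag{5}$$

*If instead $\sigma=\infty$ almost surely, then $d_J(t,M)\to1-1/M$ in probability for all $t$ and $M$.*

In the last case the sampler makes no progress in any bounded number of iterations, and we say that $\Phi$ is *frozen*.

### 2.3 Implications for other samplers

The next result is non-asymptotic and holds for each dataset.

**Proposition 2.2.** *Let $R$ be a reversible, positive semi-definite Markov kernel for $\mathcal L(dX\mid Y)$. Suppose that, for some $\gamma>0$ and all bounded $w(X)$,*

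$$\langle w,(I-R)w\rangle\ge\gamma\,E[\operatorname{Var}(w\mid\psi,Y)\mid Y].\tag{6}$$

*Run $R$ for $n$ steps from an $M$-warm start and then draw $\psi$ given $X$. For every $t$, the total variation distance between the law of $\Phi(\psi)$ and its posterior is at most*

$$d_J(t,M)+\sqrt{Mt/(8\gamma n)}.$$

*The random-scan marginal sampler, which redraws one $X_j$ from $\mathcal L(dX_j\mid X_{-j},Y)$, satisfies (6) with $\gamma=1/J$.*

For a Dirichlet process prior, the marginal sampler is the Pólya urn scheme of Escobar [6]. Dimension-free mixing under (2) thus implies that $O_P(J)$ of its single-site updates suffice. This remains true if it is mixed, with fixed probabilities, with other reversible positive semi-definite moves, such as updates of the cluster values.

Condition (6) also covers Metropolis-within-Gibbs schemes whose local kernels are reversible and positive semi-definite with spectral gap at least $\gamma$; compare [2, 18]. The idea of exploiting a small Dirichlet form without global mixing appears in [14].

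## 3 Hierarchical models with generic prior and generic likelihood

In this section the data are generated from the model. Then $(\psi^{(0)},Y)$ has the same law as $(\psi,Y)$, so we can identify $\psi^{(0)}$ with the true parameter.

### 3.1 Assumptions

Let $L_\psi$ be the Hilbert space of centred square-integrable functions under $Q_\psi$. A *field* is a jointly measurable map $(\psi,x)\mapsto b_\psi(x)$ with $b_\psi\in L_\psi$. Norms and operators act at each $\psi$ separately, and we usually drop the subscript. Put

$$Z_J(b)=J^{-1/2}\sum_{j=1}^Jb_\psi(X_j).$$

We call a functional $F(\psi)$ *regular with influence function* $b$ if there are complete-data statistics $\hat F_J(X)$ such that, for every $u\in\mathbb R$,

$$\sqrt J\{\hat F_J-F(\psi)\}=Z_J(b)+o_P(1),\qquad E\big[e^{iu\sqrt J\{F(\psi)-\hat F_J\}}\mid X\big]=e^{-u^2\|b\|^2/2}+o_P(1).$$

This is the Bernstein–von Mises property when the latent variables are observed. We assume the following.

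**(A1)** The map $\psi\mapsto Q_\psi$ is one-to-one.

**(A2)** There are closed subspaces $T_\psi\subset L_\psi$ whose orthogonal projections $\Pi$ map fields to fields. For each bounded measurable $b(x)$, the functional $Q_\psi b$ is regular with influence function $\Pi(b-Q_\psi b)$.

**(A3)** $\Phi$ is regular with influence function $\varphi_\psi\in T_\psi\setminus\{0\}$, and $\|\mathcal L(\sqrt J\{\Phi(\psi)-\hat\Phi_J\}\mid X)-N(0,\|\varphi\|^2)\|_{TV}\to0$ in probability.

*Remark.* The space $T_\psi$ is the tangent space of the complete-data model. None of the assumptions involves the map from $X_j$ to $Y_j$. In particular, $\psi$ need not be identified by the observed data. In model (1) they are conditions on the prior and on $\Phi$ only.

### 3.2 Main result

Let $Ab=E_\psi[b(X_1)\mid Y_1]$, which is an orthogonal projection on $L_\psi$. The *information operator* is $B=\Pi A$, acting on $T_\psi$. It is self-adjoint and $0\le B\le I$. Let $\nu=\nu_\psi$ be the spectral measure of $\varphi$, so that $\langle\varphi,B^k\varphi\rangle=\int\lambda^k\nu(d\lambda)$. The efficiency bound for estimating $\Phi$ from $Y$ is

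$$\sigma^2(\psi)=\int\frac{\nu(d\lambda)}{\lambda}=\sup_{b\in T_\psi}\frac{\langle\varphi,b\rangle^2}{\|Ab\|^2}=\min\{\|h\|^2:\ h=Ah,\ \Pi h=\varphi\},\tag{7}$$

with $\min\emptyset=\infty$; see [23] and [25, Chapter 25].

**Theorem 3.1.** *Assume (A1)–(A3) and let $\sigma^2(\psi)$ be as in (7). The following are equivalent.*

*(i) $\Phi$ has dimension-free mixing.*

*(ii) $\Phi$ is efficiently estimable. That is, $\sigma(\psi)<\infty$ almost surely, and there are statistics $c_J(Y),s_J(Y)$ with $s_J\to\sigma(\psi)$ in probability and $\sqrt J\{c_J-\Phi(\psi)\}/s_J\to N(0,1)$ in law.*

*(iii) $\sigma(\psi)<\infty$ almost surely and, for some $c_J(Y)$, the posterior of $\sqrt J\{\Phi(\psi)-c_J\}$ approaches $N(0,\sigma^2(\psi))$ in total variation, in probability.*

*If these hold and $\psi\mapsto g_\psi$ is one-to-one, then $d_J(t,M)\to\Delta_M(r_t)$ in probability for all $t$ and $M$, where*

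$$r_t^2=\frac1{\sigma^2(\psi)}\int\frac{(1-\lambda)^{2t}}{\lambda}\,\nu(d\lambda).\tag{8}$$

*If $\sigma(\psi)=\infty$ almost surely, then $\Phi$ is frozen.*

*Remark.* In an identifiable model, (ii) holds as soon as one estimator is asymptotically normal with the efficient variance at $p_0$-almost every $\psi$. A consistent $s_J$ then exists by Doob's argument (Lemma A.1(a), applied to $Y$). We ask for an estimator because finite efficiency bounds are not always attainable [20].

### 3.3 Analysis of the limiting chain

Theorem 3.1 follows from Theorem 2.1 and the next result.

**Proposition 3.2.** *Under (A1)–(A3), condition (G) holds with $U_{J,t}=\sqrt J\Phi+Z_J(h_t)$ and*

$$h_t=A\sum_{k=0}^{t-1}(I-B)^k\varphi,\qquad v_t=\int\frac{1-(1-\lambda)^{2t}}{\lambda}\,\nu(d\lambda),\tag{9}$$

*all evaluated at $\psi^{(0)}$. At $\lambda=0$ the integrand is $2t$.*

Thus the sampler implicitly solves the equation $\Pi h=\varphi$ in (7) by a Neumann series.

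*Remark.* For a regular parametric model, $T_\psi$ is spanned by the complete-data scores, and the eigenvalues of $I-B$ are the fractions of missing information. Then (8) gives the geometric rate familiar from [1, 12]. In general $r_t^{1/t}\to1-\min\operatorname{supp}\nu$. In infinite dimensions the support of $\nu$ may accumulate at zero, and convergence is then dimension-free but subgeometric.

## 4 Examples

### 4.1 Nonparametric priors

Consider model (1) with an arbitrary Markov kernel $f$, and write $Kh(\theta)=\int h(y)f(dy\mid\theta)$.

**Proposition 4.1.** *Let $G=\sum_{k\ge1}w_k\delta_{\xi_k}$, with distinct atoms and positive weights. Suppose that, for every $k$, the law of $(w_1,\dots,w_k)$ given the atoms and $(w_l/\sum_{i>k}w_i)_{l>k}$ is absolutely continuous. Then (A1) and (A2) hold, with $T_G$ the space of all centred square-integrable functions of $\theta$. Moreover, (A3) holds for $\Phi(G)=G\phi$ whenever $0<\operatorname{Var}_G\phi<\infty$ almost surely.*

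This covers all stick-breaking priors whose sticks are independent and have densities, and whose atoms are drawn independently from a non-atomic base measure. Dirichlet and Pitman–Yor processes are special cases. For the Dirichlet process, the complete-data limit goes back to Lo [15].

**Corollary 4.2.** *Consider the setting of Proposition 4.1.*

*(a) Let $\phi=Kh$. If almost surely $h\in L^2(g_G)$ and $K:L^2(g_G)\to L^2(G)$ is injective, then $G\phi$ has dimension-free mixing.*

*(b) If almost surely $\phi\notin K(L^2(g_G))$, then $G\phi$ is frozen.*

Indeed, in case (a) formula (7) gives $\sigma^2=\operatorname{Var}_{g_G}h$, so the sample mean and standard deviation of $h(Y_j)$ satisfy (ii). In case (b) it gives $\sigma=\infty$. In the next two examples the prior is any of the stick-breaking priors above.

**Binomial likelihood.** Let $f(\cdot\mid\theta)=\mathrm{Bin}(m,\theta)$. Then $K$ is a bijection onto the polynomials of degree at most $m$. Since $G$ has infinitely many atoms, $\int\theta^k\,dG$ has dimension-free mixing for $1\le k\le m$ and is frozen for $k>m$.

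**Gaussian likelihood.** Let $f(\cdot\mid\theta)=N(\theta,1)$. Every $h\in L^2(g_G)$ belongs to $L^2(N(\xi_1,1))$, so $Kh$ is entire. The atoms of $G$ have an accumulation point, and hence $K$ is injective. It follows that $g_G(-\infty,y]$ has dimension-free mixing for every $y$. The same holds for every moment of $G$ if the base measure has finite moments.

Now let the base measure charge both sides of $x$. No entire function agrees with $1\{\theta\le x\}$ on the atoms, so $G(-\infty,x]$ is frozen, although it is identifiable.

In both examples the mixing time of the whole chain diverges for every $\epsilon<1-1/M$.

### 4.2 Likelihood parameters

Let now $\psi=(\beta,G)$ and $Q_\psi(d\theta,dy)=G(d\theta)f_\beta(y\mid\theta)\,dy$, where $dy$ is a $\sigma$-finite measure and $\beta$ ranges over an open subset of $\mathbb R^D$.

**Proposition 4.3.** *Let $\beta$ and $G$ be independent a priori, with $G$ as in Proposition 4.1. Assume (A1), and the following for almost every $(\beta,G)$.*

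* *With $G$ fixed, the complete-data model satisfies at $\beta$ the hypotheses of the parametric Bernstein–von Mises theorem [25, Theorem 10.1]. These are differentiability in quadratic mean, non-singular information, uniformly consistent tests and a continuous positive prior density.*
* *The density $f_\beta(y\mid\theta)$ is continuously differentiable in $\beta$, and its derivative is locally dominated by a $G(d\theta)\,dy$-integrable function.*

*Then (A2) holds, with $T_\psi$ spanned by the centred functions of $\theta$ and the score of $\beta$. Moreover, (A3) holds for each coordinate of $\beta$.*

Known efficiency theorems for semiparametric mixtures therefore become mixing theorems. For example, in the exponential frailty model $Y_j$ is a pair of exponential variables with rates $\theta_j$ and $\beta\theta_j$. Let $G$ be a Dirichlet process with a non-atomic base measure compactly supported in $(0,\infty)$. The maximum likelihood estimator of $\beta$ is efficient [24], so $\beta$ has dimension-free mixing.

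## 5 Fixed data-generating distribution and feasible start

Consider model (1) with $\theta\in[-a,a]$ and $G\sim DP(\alpha)$, where $\alpha$ is a finite measure with full support. The second step of (2) draws from $DP(\alpha+\sum_j\delta_{\theta_j})$, which can be done exactly by retrospective sampling [17]. Now let $Y_j\overset{\rm iid}\sim g_*=g_{G_*}$ for a fixed $G_*$. We assume:

**(B1)** The density $f(y\mid\theta)$ is positive and continuously differentiable in $\theta$, and $\Gamma(y)=\max_\theta(f+|\partial_\theta f|)/\min_\theta f$ is $g_*$-integrable.

**(B2)** $G_*$ is the only distribution on $[-a,a]$ with mixture density $g_*$.

Let $\hat G_J$ be any statistic whose log-likelihood is within $1/J$ of the maximum over all distributions on $[-a,a]$. Finding it is a convex optimization problem. In this section $\sigma^2$, $r_t$ and $v_t$ are the constants given by (7)–(9) at $G_*$, with $\varphi=\phi-G_*\phi$ and $T$ as in Proposition 4.1.

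**Theorem 5.1.** *Assume (B1)–(B2), and let $\Phi(G)=G\phi$ with $\phi\in C^1[-a,a]$ and $\operatorname{Var}_{G_*}\phi>0$. Then (G) holds. Hence $\Phi$ has dimension-free mixing if and only if its posterior is asymptotically normal with the efficient variance, and in that case $d_J(t,M)\to\Delta_M(r_t)$ in probability.*

*Moreover, the chain started from $G^{(0)}=\hat G_J$ satisfies, for every $t\ge1$,*

$$\big\|\mathcal L\big(\sqrt J(G^{(t)}\phi-\hat G_J\phi)\mid Y\big)-N(0,v_t)\big\|_{TV}\to0\quad\text{in probability.}$$

For Gaussian mixtures we can verify the condition. This gives a result that needs neither a warm start nor an average over the prior.

**Theorem 5.2.** *Let $f(\cdot\mid\theta)=N(\theta,1)$. Suppose that $\alpha$ dominates a positive multiple of Lebesgue measure on $[-a,a]$, and that $G_*$ does so on some subinterval. Let $\Phi(G)=g_Gh$, where $h\in C^3(\mathbb R)$ is non-constant and $h'''$ has polynomial growth.*

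*Then $\sigma^2=\operatorname{Var}_{g_*}h$ and $\Phi$ has dimension-free mixing. Moreover, for every $t\ge1$,*

$$\big\|\{P_J^t(\hat G_J,\cdot)-\pi_J\}\circ\Phi^{-1}\big\|_{TV}\to\|N(0,v_t)-N(0,\sigma^2)\|_{TV}\le r_t^2$$

*in probability, and $r_t\to0$ as $t\to\infty$.*

Taking $h$ to be a Hermite polynomial covers every moment of $G$. The theorem is a nonparametric analogue of the feasible start in [1, Section 6].

## 6 Future work

Theorem 3.1 concerns warm starts and data generated from the model, so it makes no assertion at a prescribed parameter value. Section 5 removes these restrictions only for Dirichlet process mixtures on an interval. It would be useful to remove them in general, and to control the burn-in from an arbitrary initial point.

Our limit theorems also give no rate in $J$. When $\sigma=\infty$, formula (9) suggests that the growth of the mixing time is related to the mass of $\nu$ near zero. Proving this would require a version of Proposition 3.2 with $t$ growing with $J$. Finally, we have not treated dependent latent variables.

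## Appendix A. Proofs

We write $\mathbb P_J$ for the empirical measure of the data, complete or observed according to the context. The letter $C$ denotes constants that do not depend on $J$.

### A.1 Proof of Theorem 2.1

Call an array $\xi_{J,t}$ *negligible* if $\lim_t\limsup_J\Pr(|\xi_{J,t}|>\delta)=0$ for every $\delta>0$. Statement (i) says that $d_J(t,M)$ is negligible for every $M$.

Let $\Lambda_J$ be the posterior law of $\sqrt J\Phi(\psi)$, let $\kappa_{J,t}$ be the conditional law in (4), and let $n_{J,t}=N(U_{J,t},v_t)$. If $\mu$ has density $w$ with respect to $\pi_J$, the law of $\sqrt J\Phi$ under $\mu P_J^t$ is $E[w(\psi^{(0)})\kappa_{J,t}\mid Y]$. Taking $w=1$ gives, for every $t$,

$$\|\Lambda_J-E[n_{J,t}\mid Y]\|_{TV}=o_P(1).\tag{10}$$

In particular, the mass $a_J$ of the largest atom of $\Lambda_J$ is $o_P(1)$.

**(i) implies (ii), and (iii) implies (ii).** Assume (i). Let $x$ be a function of $Y$ and put $D=\kappa_{J,t}(-\infty,x]-\Lambda_J(-\infty,x]$, so that $E[D\mid Y]=0$. The density $w=1+1\{D>0\}-\Pr(D>0\mid Y)$ takes values in $[0,2]$. Hence

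$$E[|D|\mid Y]=2E[wD\mid Y]\le2d_J(t,2).$$

Apply this at the quantiles of $\Lambda_J$ of orders $1/k,\dots,(k-1)/k$. By monotonicity of distribution functions, the Kolmogorov distance $d_K$ satisfies

$$E[d_K(\kappa_{J,t},\Lambda_J)\mid Y]\le2k\,d_J(t,2)+1/k+a_J.$$

Since $k$ is arbitrary, $\epsilon_t:=\limsup_JE\,d_K(n_{J,t},\Lambda_J)$ tends to zero as $t\to\infty$.

Two normal laws whose variances have ratio at least $4$ are at Kolmogorov distance at least some universal $c>0$. Therefore $c\Pr(v_s\ge4v_t)\le\epsilon_s+\epsilon_t$. Letting $s\to\infty$ and then $t\to\infty$ gives $\Pr(\sigma=\infty)=0$.

Let $\sqrt Jc_J$ be a median of $\Lambda_J$. Then $n_{J,t}(-\infty,\sqrt Jc_J]-1/2$ is negligible, and hence so is $(U_{J,t}-\sqrt Jc_J)/\sqrt{v_t}$. Since $v_t/\sigma^2\to1$, we obtain

$$d_K\big(\Lambda_J,N(\sqrt Jc_J,\sigma^2)\big)=o_P(1).\tag{11}$$

Let $s_J$ be the interquartile range of $\Lambda_J$ divided by that of $N(0,1)$. By (11), $s_J/\sigma\to1$ in probability, and (11) also holds with $s_J$ in place of $\sigma$. Averaging over $Y$ gives (ii). As (iii) implies (11), it also implies (ii).

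**(ii) implies (i) and (iii).** Put $W_{J,t}=(U_{J,t}-\sqrt Jc_J)/s_J$. By (10) and (ii), for each $t$ and $u$,

$$E\exp\{iuW_{J,t}-u^2v_t/(2s_J^2)\}\to e^{-u^2/2}.$$

The array $v_t/s_J^2-1$ is negligible, so $\lim_t\limsup_J|Ee^{iuW_{J,t}}-1|=0$. The inequality

$$\Pr(|W|>2/z)\le z^{-1}\int_{-z}^z(1-E\cos uW)\,du$$

and dominated convergence show that $W_{J,t}$ is negligible. Consequently

$$\delta_{J,t}:=E\big[\|\kappa_{J,t}-N(\sqrt Jc_J,s_J^2)\|_{TV}\mid Y\big]\quad\text{is negligible.}\tag{12}$$

The normal law in (12) depends only on $Y$. It is therefore within $\delta_{J,t}$ of $\Lambda_J$ for every $t$, and $d_J(t,M)\le(M+1)\delta_{J,t}$. This proves (iii) and (i).

**Proof of (5).** For a law $\rho$ on $\mathbb R$ and $v>0$, define

$$D_M(\rho,v)=\sup_{\mu\in\mathcal N(\rho,M)}\|(\mu-\rho)*N(0,v)\|_{TV}.$$

Let $(W,W')$ be a coupling of $\rho$ and $\rho'$. Replacing a density $w(W)$ by $E[w(W)\mid W']$, and conversely, shows that

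$$|D_M(\rho,v)-D_M(\rho',v')|\le(M+1)\,E\|N(W,v)-N(W',v')\|_{TV}.$$

Thus $D_M$ is jointly continuous, with the weak topology on $\rho$.

Let $\hat v(Y)=v_t+o_P(1)$ and $\rho_J=\mathcal L(W_{J,t}\mid Y)$. The images under $W_{J,t}$ of the $M$-warm starts for $\pi_J$ are exactly the $M$-warm starts for $\rho_J$. Hence (4) gives $d_J(t,M)=D_M(\rho_J,\hat v/s_J^2)+o_P(1)$.

By (10) and (12), $\rho_J*N(0,\hat v/s_J^2)$ approaches $N(0,1)$. Dividing characteristic functions shows that $\rho_J$ approaches $N(0,r_t^2)$ weakly, in probability. Finally, $D_M(N(0,r^2),1-r^2)=\Delta_M(r)$.

**The case $\sigma=\infty$.** Fix $L>0$. Using (10) with arbitrarily large $t$ gives $\sup_x\Lambda_J[x-L,x+L]=o_P(1)$. Let $x_J$ be the $1/M$-quantile of $\Lambda_J$. Then $\Lambda_J(-\infty,x_J+L]\to1/M$ in probability.

The measure $\mu=\pi_J(\cdot\mid\sqrt J\Phi\le x_J)$ is $M$-warm, and

$$\mu P_J^t(\sqrt J\Phi\le x_J+L)\ge1-M\Pr\big(\sqrt J|\Phi(\psi^{(t)})-\Phi(\psi^{(0)})|>L\mid Y\big).$$

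The increment is $O_P(1)$ by (G). Letting $J\to\infty$ and then $L\to\infty$ completes the proof. ∎

### A.2 Proof of Proposition 2.2

We work conditionally on $Y$. Let $\tilde P$ be the kernel of the chain $(X^{(t)})$ in (2). It is reversible and positive semi-definite, and $\langle w,(I-\tilde P)w\rangle=E\operatorname{Var}(w\mid\psi)$.

Let $w_0\le M$ be the initial density and $w=R^nw_0$. Then $w\le M$ and $\|w_0\|_2^2\le M$. For $x\in[0,1]$ we have $(1-x^t)^2\le t(1-x)$ and $(1-x)x^{2n}\le1/(2n)$. The spectral theorem and (6) give

$$\|w-\tilde P^tw\|_2^2\le t\langle w,(I-\tilde P)w\rangle\le\frac t\gamma\langle w,(I-R)w\rangle\le\frac{Mt}{2\gamma n}.$$

So $t$ further iterations of (2) change the law of the output $\psi$ by at most $\sqrt{Mt/(8\gamma n)}$ in total variation. That law is $M$-warm, so after these iterations the law of $\Phi$ is within $d_J(t,M)$ of its posterior.

For the marginal sampler, the $X_j$ are independent given $\psi$. The Efron–Stein inequality gives

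$$E\operatorname{Var}(w\mid\psi)\le\sum_jE\operatorname{Var}(w\mid X_{-j},\psi)\le\sum_jE\operatorname{Var}(w\mid X_{-j})=J\langle w,(I-R)w\rangle.\qquad∎$$

### A.3 Proof of Proposition 3.2 and Theorem 3.1

We say that $\xi_J$ is *asymptotically $N(0,s^2)$ given $\mathcal F$* if $E[e^{iu\xi_J}\mid\mathcal F]=e^{-u^2s^2/2}+o_P(1)$ for every $u$. We need two lemmas. Part (d) of the first is also used in [12].

**Lemma A.1.** *Assume (A1)–(A2), let $(\psi,X)$ follow the model, and let $b$ be a field.*

*(a) Every measurable real function of $\psi$ is asymptotically a function of $X$.*

*(b) $Z_J(\Pi b)$ is asymptotically $N(0,\|\Pi b\|^2)$ given $X$.*

*(c) $Z_J(b-\Pi b)$ is asymptotically a function of $X$.*

*(d) $Z_J(b-Ab)$ is asymptotically $N(0,\|b-Ab\|^2)$ given $(\psi,Y)$.*

*Proof.* By the strong law, $Q_\psi$ is a measurable function of $X_{1:\infty}$. By (A1), so is $\psi$. Martingale convergence gives (a).

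Consider first a field $b=b_0-Q_\psi b_0$, with $b_0$ bounded and not depending on $\psi$. Then (b) follows directly from (A2). If $\hat F_J$ is the statistic associated with $Q_\psi b_0$, then $Z_J(b-\Pi b)=\sqrt J(\mathbb P_Jb_0-\hat F_J)+o_P(1)$, which is (c).

By (a), both properties extend to simple fields $\sum_k1_{E_k}(\psi)(b_k-Q_\psi b_k)$, where $(E_k)$ is a finite partition. A single countable family of bounded functions is dense in every $L^2(Q_\psi)$. Hence each field $b$ can be approximated by simple fields $b'$ with $\|b-b'\|$ arbitrarily small in $p_0$-probability. Projections are contractions, and $E[Z_J(c)^2\mid\psi]=\|c\|^2$ for every field $c$ and every $J$. So (b) and (c) pass to the limit.

For (d), put $c=b-Ab$. Given $(\psi,Y)$, the variables $c(X_j)$ are independent and centred. The strong law, applied to $E[c^2\mid Y_j]$ and $E[c^21\{|c|>L\}\mid Y_j]$, gives convergence of the conditional variance and Lindeberg's condition, almost surely. ∎

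**Lemma A.2.** *Let $\rho_J$ be random laws on $\mathbb R$, and let $s,v$ be positive random variables whose law does not depend on $J$. Suppose that the characteristic function of $\rho_J*N(0,s^2)$ equals $e^{-u^2v/2}+o_P(1)$ for each $u$. Then $\|\rho_J*N(0,s^2)-N(0,v)\|_{TV}=o_P(1)$.*

*Proof.* We may restrict to the event $s^2,v\in[\delta,1/\delta]$. There the difference of the characteristic functions is bounded by $2e^{-\delta u^2/2}$, so its $L^1(du)$ norm tends to zero in mean. By Fourier inversion the two densities are uniformly close. Tightness of the laws $N(0,v)$ turns this into convergence in total variation. ∎

*Proof of Proposition 3.2.* Let $e_k=(I-B)^k\varphi$ and $h_0=0$. Then $h_{k+1}=h_k+Ae_k$, and by induction $e_k=\varphi-\Pi h_k$. Define

$$V_k(\psi)=\sqrt J\Phi(\psi)+Z_J(h_k),\qquad\tau_k^2=\|e_k\|^2+\|e_k-Ae_k\|^2.$$

The function $V_k$ depends on $X$ only through $Y$. We have

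$$V_k(\psi)+Z_J(e_k)=\{\sqrt J\Phi(\psi)+Z_J(\varphi)\}+Z_J(h_k-\Pi h_k).$$

By (A3) and Lemma A.1(c), the right-hand side equals $F_J(X)+o_P(1)$ for some statistic $F_J$.

Both $(\psi^{(0)},X^{(1)})$ and $(\psi^{(1)},X^{(1)})$ follow the model, so this identity applies to each pair. Write $Z^0$ and $Z^1$ for $Z_J$ evaluated at the first and the second pair. Then

$$V_k(\psi^{(1)})=F_J(X^{(1)})-Z^1(e_k)+o_P(1),$$

$$F_J(X^{(1)})=V_{k+1}(\psi^{(0)})+Z^0(e_k-Ae_k)+o_P(1).$$

Apply Lemma A.1(b) to the first line, conditionally on $X^{(1)}$, and then Lemma A.1(d) to the second, conditionally on $(\psi^{(0)},Y)$. This gives

$$E\big[e^{iuV_k(\psi^{(1)})}\mid\psi^{(0)},Y\big]=\exp\{iuV_{k+1}(\psi^{(0)})-u^2\tau_k^2(\psi^{(0)})/2\}+o_P(1).\tag{13}$$

By stationarity, (13) holds at every step. By Lemma A.1(a), any fixed function of $\psi$ changes by $o_P(1)$ in one step, so every $\tau_k^2$ may be evaluated at $\psi^{(0)}$. Iterating (13), we find that $\sqrt J\Phi(\psi^{(t)})-V_t(\psi^{(0)})$ is asymptotically $N(0,\sum_{k<t}\tau_k^2)$ given $(\psi^{(0)},Y)$.

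For $e\in T_\psi$ we have $\|Ae\|^2=\langle e,Be\rangle$. Therefore

$$\sum_{k<t}\tau_k^2=\int(2-\lambda)\sum_{k<t}(1-\lambda)^{2k}\,\nu(d\lambda)=v_t.$$

It remains to pass to total variation. By (A3), the law of $\sqrt J\Phi(\psi^{(t)})$ given $X^{(t)}$ and the past is within $o_P(1)$ of $N(\sqrt J\hat\Phi_J(X^{(t)}),\|\varphi\|^2)$. The norm may again be evaluated at $\psi^{(0)}$. Integrating out $X^{(t)}$ shows that the law in (4) is within $o_P(1)$ of a convolution with $N(0,\|\varphi\|^2)$. Lemma A.2 now gives (4). Finally, $Z_J(h_t)=O_P(1)$ and $v_1\ge\|\varphi\|^2>0$. ∎

*Proof of Theorem 3.1.* By monotone convergence, $v_t$ increases to the quantity in (7). If $\psi\mapsto g_\psi$ is one-to-one, the argument of Lemma A.1(a) shows that $v_t$ is asymptotically a function of $Y$. Apply Theorem 2.1. ∎

### A.4 Proof of Propositions 4.1 and 4.3

*Proof of Proposition 4.1.* Assumption (A1) is immediate. Fix $\phi$ with $G\phi^2<\infty$ almost surely, and let $\eta_k$ denote the conditioning variables in the statement. Let $\phi_k$ be the conditional expectation of $\phi$ under $G$, given the partition formed by $\{\xi_1\},\dots,\{\xi_k\}$ and the rest of the space. Then $\phi_k$ depends only on $\eta_k$, $G\phi_k=G\phi$, and $G(\phi-\phi_k)^2\to0$ almost surely.

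Given $\eta_k$, the likelihood for $(w_1,\dots,w_k)$ is multinomial. The Bernstein–von Mises theorem holds in total variation for this model, in probability under the joint law, for any absolutely continuous prior. Indeed, it holds for continuous prior densities [25, Theorem 10.1], and changing the prior by $\delta$ in total variation changes the expected error by at most $3\delta$. Hence

$$\big\|\mathcal L\big(\sqrt J(G-\mathbb P_J)\phi\mid X,\eta_k\big)-N\big(\sqrt J\,\mathbb P_J(\phi_k-\phi),\operatorname{Var}_G\phi_k\big)\big\|_{TV}=o_P(1).$$

Given the weights and atoms, the mean of this normal law has second moment $G(\phi-\phi_k)^2$.

Let $J\to\infty$ and then $k\to\infty$. The normal law can then be replaced by $N(0,\operatorname{Var}_{\mathbb P_J}\phi)$. The replacement is valid weakly in general, and in total variation if $\operatorname{Var}_G\phi>0$. The new law depends only on $X$, so we can integrate out $\eta_k$. This proves (A3), with $\hat\Phi_J=\mathbb P_J\phi$. Assumption (A2) follows by taking $\phi(\theta)=\int b(\theta,y)f(dy\mid\theta)$. ∎

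*Proof of Proposition 4.3.* Given $X$, the parameters $\beta$ and $G$ are independent. Let $\ell$ be the score of $\beta$, let $\mathcal I=Q_\psi\ell\ell^\top$, and let $\hat\beta$ be the coordinatewise complete-data posterior median. The parametric theorem gives (A3), with influence function $\mathcal I^{-1}\ell$.

For bounded $b$, put $b_\beta(\theta)=\int b(\theta,y)f_\beta(y\mid\theta)\,dy$ and $\hat F_J=\mathbb P_Jb_{\hat\beta}$. The domination condition and the uniform law of large numbers give

$$\sqrt J(Q_\psi b-\hat F_J)=\sqrt J(G-\mathbb P_J)b_\beta+Q_\psi(b\ell)^\top\sqrt J(\beta-\hat\beta)+o_P(1).$$

The first term is asymptotically normal given $(X,\beta)$, by Proposition 4.1. The second is asymptotically a function of $(X,\beta)$ and is asymptotically normal given $X$. Here we use Lemma A.1(a), which requires only (A1).

The resulting influence function is $b_\beta-Q_\psi b+Q_\psi(b\ell)^\top\mathcal I^{-1}\ell$. Since $\ell$ is orthogonal to functions of $\theta$, this equals $\Pi(b-Q_\psi b)$, and its squared norm is the sum of the two variances. ∎

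### A.5 Proof of Theorem 5.1

We may assume $G_*\phi=0$. For a function $b(\theta)$ define

$$A_Gb(y)=\frac{\int b(\theta)f(y\mid\theta)\,G(d\theta)}{g_G(y)},\qquad S_G(b)=\sqrt J(\mathbb P_JA_Gb-Gb).$$

The operator $B=KA_{G_*}$ preserves $C^1[-a,a]$, because $f+|\partial_\theta f|\le\Gamma g_*$. For a signed measure $m$ of total mass zero, integration by parts gives

$$\|m\|_*:=\sup_{\|b\|_{C^1}\le1}|mb|\le\int_{-a}^a|m(x,a]|\,dx.$$

The set of distributions on $[-a,a]$ is weakly compact. We repeatedly use the uniform law of large numbers for functions that are continuous in a compact parameter and have an integrable envelope.

**One step of the sampler.** Let $G\to\theta\to G'$ be one step, and let $\mathbb Q_J$ be the empirical measure of the $\theta_j$. The mean and variance formulas for the Dirichlet process give

$$E[J(G'b-\mathbb Q_Jb)^2\mid\theta]\le\mathbb Q_Jb^2+C\|b\|_\infty^2/J.\tag{14}$$

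We can write $G'=(1-w)\sum_jD_j\delta_{\theta_j}+wG''$. Here $D$ is uniform on the simplex, $w=O_P(1/J)$ and $G''\sim DP(\alpha)$, all independent.

Suppose that $b$ is bounded and $\operatorname{Var}_{\mathbb Q_J}b\to s^2$. Representing $D$ by normalized exponential variables, Lindeberg's theorem shows that $\sqrt J\sum_jD_j\{b(\theta_j)-\mathbb Q_Jb\}$ converges in law to $N(0,s^2)$. This variable is log-concave, and log-concave densities that converge weakly to a density also converge in total variation [4, Proposition 2]. Given $(w,G'')$, passing to $G'$ is an affine change that tends to the identity. Thus

$$\mathcal L\big(\sqrt J(G'b-\mathbb Q_Jb)\mid\theta\big)\to N(0,s^2)\quad\text{weakly, and in total variation if }s>0.\tag{15}$$

Decompose the increment as

$$\sqrt J(G'-G)=S_G+\zeta,\qquad\zeta(b)=\sqrt J(G'b-\mathbb Q_Jb)+\sqrt J(\mathbb Q_Jb-\mathbb P_JA_Gb).$$

By (14) and conditional independence of the $\theta_j$, we have $E\zeta(b)^2\le C\|b\|_\infty^2$. Hence $\|\zeta\|_*=O_P(1)$.

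Suppose that $G\to G_*$ weakly in probability, and let $b$ be continuous with $G_*b=0$. Then (15) and Lindeberg's theorem show that $\zeta(b)$ is asymptotically normal given $(G,Y)$, with variance $G_*b^2+\{G_*b^2-g_*(A_{G_*}b)^2\}=\langle b,(2I-B)b\rangle$.

**Linearization.** Direct substitution gives the exact identity

$$S_{G'}(b)-S_G(b)=-\sqrt J(G'-G)B_Jb,\qquad B_Jb(\theta)=b(\theta)-\frac1J\sum_j\frac{f(Y_j\mid\theta)\{b(\theta)-A_Gb(Y_j)\}}{g_{G'}(Y_j)}.\tag{16}$$

By (B1), $\|B_Jb\|_{C^1}\le C(1+\mathbb P_J\Gamma)\|b\|_{C^1}$. If $G$ and $G'$ tend to $G_*$, the uniform law of large numbers gives $B_Jb\to Bb$ in $C^1$ for each fixed $b\in C^1$.

Call a sequence of random states $G$ *admissible* if $G\to G_*$ in probability and $\|S_G\|_*=O_P(1)$. In that case $\sqrt J\|G'-G\|_*=O_P(1)$, so $G'$ is admissible by (16).

Let $e_k=(I-B)^k\phi$ and $b_k=\sum_{l<k}e_l$, so that $e_k=\phi-Bb_k$. Put $V_k(G)=\sqrt JG\phi+S_G(b_k)$. For admissible $G$, identity (16) gives

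$$V_k(G')=V_k(G)+\sqrt J(G'-G)e_k+o_P(1)=V_{k+1}(G)+\zeta(e_k)+o_P(1).$$

We iterate this relation, and apply (15) to the last step together with Lemma A.2. For any admissible start we obtain

$$\big\|\mathcal L(\sqrt JG^{(t)}\phi\mid G^{(0)},Y)-N(V_t(G^{(0)}),v_t)\big\|_{TV}=o_P(1).\tag{17}$$

**Both starts are admissible.** Uniformly in $G$, the average $\mathbb P_J\log(g_G/g_*)$ converges to $-KL(g_*,g_G)$. This limit is continuous in $G$ and, by (B2), vanishes only at $G_*$. The prior has full weak support. Hence both the posterior and $\hat G_J$ are consistent.

In stationarity $S_{G^{(0)}}(b)=E[\sqrt J(\mathbb Q_Jb-G^{(0)}b)\mid G^{(0)},Y]$, and the law of $G^{(0)}$ given $\theta^{(1)}$ is $DP(\alpha+J\mathbb Q_J)$. So (14) gives $ES_{G^{(0)}}(b)^2\le C\|b\|_\infty^2$, and $\|S_{G^{(0)}}\|_*=O_P(1)$. This proves (G).

For $\hat G_J$, let $\tilde b=b-\hat G_Jb$ and $|s|\,\|\tilde b\|_\infty\le1/2$. Replacing $\hat G_J$ by $(1+s\tilde b)\hat G_J$ raises the log-likelihood by at least $s\sqrt JS_{\hat G_J}(b)-s^2J\|\tilde b\|_\infty^2$. The maximizing $s$ lies in the allowed range, and the gain cannot exceed $1/J$. Therefore

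$$|S_{\hat G_J}(b)|\le4\|b\|_\infty/\sqrt J.\tag{18}$$

Together with (17), this proves the last assertion. ∎

### A.6 Proof of Theorem 5.2

Conditions (B1)–(B2) hold for the Gaussian likelihood. We may assume $g_*h=0$, and we put $\phi=Kh$. For every $k\in L^2(g_*)$ the function $Kk$ is entire. The assumption on $G_*$ therefore makes $K$ injective. It follows that $\operatorname{Var}_{G_*}\phi>0$ and $\sigma^2=g_*h^2$.

Let $f_0$ be the standard normal density, and define the Hermite polynomials by $e^{zy-z^2/2}=\sum_kz^kH_k(y)/k!$. We have $H_k(y)=E(y+i\xi)^k$ with $\xi\sim N(0,1)$, $H_k'=kH_{k-1}$, and $x^k\le(4k/e)^{k/2}e^{x^2/8}$ for $x\ge0$. These give the first of the bounds

$$\frac{|H_k(y)|+|H_k'(y)|}{k!}\le C\Big(\frac C{\sqrt{k+1}}\Big)^ke^{y^2/8},\qquad\frac{f_0}{g_G}+\Big|\Big(\frac{f_0}{g_G}\Big)'\Big|\le Ce^{a|y|}.\tag{19}$$

The second follows from $g_G/f_0=\int e^{\theta y-\theta^2/2}\,dG$.

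Let $\varepsilon_J=C_0\log J/\sqrt J$ and $\mathcal H_J=\{G:\|\sqrt{g_G}-\sqrt{g_*}\|_2\le\varepsilon_J\}$. By the Cauchy–Schwarz inequality,

$$|(g_G-g_*)\rho|\le C\varepsilon_J\qquad\text{if }G\in\mathcal H_J\text{ and }|\rho(y)|\le e^{y^2/7}.\tag{20}$$

We need two lemmas. The first uses the moment-matching argument of [9], which we include for completeness.

**Lemma A.3.** *For $C_0$ large enough, with probability tending to one, $\hat G_J\in\mathcal H_J$ and $\pi_J(\mathcal H_J^c)\le1/J$.*

*Proof.* Let $L=\lceil\log J\rceil$. Call $G$ and $G'$ neighbours if each of their first $L$ moments differs by at most $J^{-2}$. Since $g_G/f_0=\sum_k(G\theta^k)H_k/k!$, the bounds (19) give $|g_G/g_{G'}-1|\le CJ^{-2}e^{y^2/7}$ for neighbours. Hence, with probability tending to one, the log-likelihoods of any two neighbours differ by at most $1$.

The set $\mathcal H_J^c$ is covered by the neighbours of at most $e^{C\log^2J}$ of its points. At each of these points, apply Markov's inequality to the square root of the likelihood ratio against $G_*$. The ratio exceeds $e^{-J\varepsilon_J^2/2}$ with probability at most $e^{-J\varepsilon_J^2/4}$. For large $C_0$ it is therefore at most $e^{1-J\varepsilon_J^2/2}$ on all of $\mathcal H_J^c$, with probability tending to one. This proves the first claim.

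For the second, it now suffices to show that the neighbours of $G_*$ have prior mass at least $e^{-C\log^2J}$. By Carathéodory's theorem, some $G^\circ$ with at most $L+1$ atoms has the same first $L$ moments as $G_*$. Partition $[-a,a]$ into equal intervals of length of order $\delta=J^{-C_1}$. Let $I_1,\dots,I_l$ be those charged by $G^\circ$, and let $I_0$ be the rest.

The masses $G(I_i)$ are normalized independent gamma variables, with shapes between $\delta/C$ and $C$. Each gamma variable falls within $\delta^2$ of $G^\circ(I_i)$ with probability at least $\delta^C$. If all of them do, and $C_1$ is large, then $G$ is a neighbour of $G_*$. This event has probability at least $\delta^{C(L+2)}$. ∎

**Lemma A.4.** *There are deterministic polynomials $q_J$ with $\sup_{[-a,a]}|q_J|\le J^{o(1)}$ such that*

$$\sup_{G\in\mathcal H_J}\Big\{\sqrt J\,|(\mathbb P_J-g_G)(h-A_Gq_J)|+\mathbb P_J(h-A_Gq_J)^2\Big\}=o_P(1).$$

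*Proof.* Put $n=\lceil(\log J)^{0.9}\rceil$ and $\Omega=(\log J)^{0.4}$.

*Step 1: a single frequency.* Let $h_\omega(y)=e^{i\omega y}$ with $|\omega|\le\Omega$. Then $h_\omega g_G/f_0=\sum_kc_k(G)H_k/k!$, where

$$c_k(G)=g_G(h_\omega H_k)=\int(\theta+i\omega)^ke^{i\omega\theta-\omega^2/2}\,G(d\theta).$$

In particular $|c_k(G)|\le(a+\Omega)^k$. Let $q_\omega$ be the polynomial of degree at most $n$ that satisfies $G_*(q_\omega\theta^k)=c_k(G_*)$ for $0\le k\le n$.

The Gram matrix $(G_*\theta^{k+l})_{k,l\le n}$ has least eigenvalue at least $C^{-n}$. Indeed, $G_*$ dominates a multiple of Lebesgue measure on an interval, and the coefficients of the Legendre polynomials of that interval grow at most exponentially in the degree. Hence both the sum of the absolute coefficients of $q_\omega$ and its supremum on $[-a,a]$ are at most $(C\Omega)^n=J^{o(1)}$.

We have

$$h_\omega-A_Gq_\omega=\frac{f_0}{g_G}\sum_k\delta_k\frac{H_k}{k!},\qquad\delta_k=c_k(G)-G(q_\omega\theta^k).$$

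Let $G\in\mathcal H_J$ and $k\le2n$. By (19) and (20), both $G\theta^k=g_GH_k$ and $c_k(G)$ are within $J^{-1/2+o(1)}$ of their values at $G_*$. Thus $|\delta_k|\le J^{-1/2+o(1)}$ for $k\le n$. For $k>n$ we have $|\delta_k|\le(C\Omega)^k$. Since $\Omega/\sqrt n\to0$, the bounds (19) give, for large $J$,

$$|h_\omega-A_Gq_\omega|+|(h_\omega-A_Gq_\omega)'|\le C2^{-n}e^{y^2/7},\tag{21}$$

uniformly in $|\omega|\le\Omega$ and $G\in\mathcal H_J$.

*Step 2: approximation of $h$.* Let $\chi$ be smooth and even, equal to $1$ on $[-1/2,1/2]$ and supported in $[-1,1]$. Define $h_J$ by convolving $h(y)\chi(y/\Omega)$ with the kernel whose Fourier transform is $\chi(\omega/\Omega)$. This kernel is rapidly decreasing, has integral one, and has vanishing moments of every positive order. Taylor's formula therefore gives

$$|h-h_J|\le C\Omega^{-3}(1+|y|)^C.$$

Moreover, $h_J=\int h_\omega\,m_J(d\omega)$ for a complex measure $m_J$ on $[-\Omega,\Omega]$ of total variation at most $C\Omega^C$. Set $q_J=\operatorname{Re}\int q_\omega\,m_J(d\omega)$. Then $h_J-A_Gq_J$ satisfies (21) with an extra factor $C\Omega^C$.

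*Step 3: conclusion.* Suppose that $|\rho|+|\rho'|\le e^{y^2/7}$. Let $F_J$ and $F_*$ be the empirical and true distribution functions of the data. Then

$$\sqrt J|(\mathbb P_J-g_*)\rho|\le\int e^{y^2/7}\sqrt J|F_J-F_*|\,dy.$$

The right-hand side has expectation at most $\int e^{y^2/7}\sqrt{F_*(1-F_*)}\,dy<\infty$. With (20) we get $\sqrt J(\mathbb P_J-g_G)\rho=O_P(\log J)$ and $\mathbb P_J\rho^2=O_P(1)$, uniformly in such $\rho$ and in $G\in\mathcal H_J$.

The contribution of $h_J-A_Gq_J$ is thus $O_P(\Omega^C2^{-n}\log J)$. The function $h-h_J$ is deterministic, so by Chebyshev's inequality and (20) its contribution is $O_P(\Omega^{-3}\log J)$. Both tend to zero. ∎

*Proof of Theorem 5.2.* Let $(G,\theta)$ follow the posterior and let $b$ be bounded. Then

$$E[J(\mathbb Q_Jb-Gb)^2\mid G,Y]=S_G(b)^2+\mathbb P_JA_G(b^2)-\mathbb P_J(A_Gb)^2.$$

Compare this with (14), using $E[\mathbb Q_Jb^2\mid Y]=E[\mathbb P_JA_G(b^2)\mid Y]$. We obtain

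$$E[S_G(b)^2\mid Y]\le E[\mathbb P_J(A_Gb)^2\mid Y]+C\|b\|_\infty^2/J.\tag{22}$$

Apply (22) to $b=q_J-b_t$, with $b_t$ as in Section A.5. By Lemma A.3, with probability tending to one, the last term and the contribution of $\mathcal H_J^c$ are both at most $J^{-1+o(1)}$. The sets $\mathcal H_J$ shrink weakly to $G_*$. Lemma A.4 and the uniform law of large numbers then give

$$E[S_G(q_J-b_t)^2\mid Y]\le2g_*(h-A_{G_*}b_t)^2+o_P(1).$$

By induction, $h-A_{G_*}b_t=(I-A_{G_*}K)^th$. The operator $A_{G_*}K$ is an injective, positive semi-definite contraction of $L^2(g_*)$, so this function tends to zero as $t\to\infty$. Hence $S_G(q_J-b_t)$ is negligible.

Since $S_G(b)=\sqrt J(\mathbb P_J-g_G)A_Gb$, Lemma A.4 also gives, uniformly on $\mathcal H_J$,

$$\sqrt J(\mathbb P_Jh-G\phi)=S_G(q_J)+o_P(1).\tag{23}$$

It follows that $V_t(G)-\sqrt J\,\mathbb P_Jh=-S_G(q_J-b_t)+o_P(1)$ is negligible. By (17), property (12) holds with $c_J=\mathbb P_Jh$ and $s_J=\sigma$. As in Section A.1, $\Phi$ has dimension-free mixing, and the posterior of $\sqrt J(\Phi-\mathbb P_Jh)$ converges to $N(0,\sigma^2)$ in total variation.

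Finally, (18) and (23) give $\sqrt J(\hat G_J\phi-\mathbb P_Jh)=o_P(1)$. By Theorem 5.1, for the chain started at $\hat G_J$, the law of $\sqrt J(G^{(t)}\phi-\mathbb P_Jh)$ converges to $N(0,v_t)$ in total variation. This identifies the limit in the statement. The density of $N(0,v_t)$ is at most $\sigma/\sqrt{v_t}$ times that of $N(0,\sigma^2)$, so their distance is at most $1-\sqrt{v_t}/\sigma\le r_t^2$. ∎
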